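# The Square Law: What Adaptivity Is Worth in Bayesian Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When coalition values are expensive, Shapley values must be estimated from few evaluations. Recent methods such as ShaplEIG model the game as a Gaussian process with a Hamming kernel, learn its lengthscales as data arrive, and choose coalitions accordingly. How many evaluations can this adaptivity save?

We show that the largest possible saving is quadratic, up to logarithmic factors. For every budget $n$ of at least the number of players, we construct one non-adaptive method with $O(n^2\log^{10}n)$ evaluations. For all lengthscales simultaneously, its mean squared error is at most that of every adaptive method with $n$ evaluations, including methods that are told the lengthscales. The proof rests on a new lower bound on the posterior variance of the Shapley values under arbitrary designs.

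Conversely, the exponent two is attained. With $p$ players, one of whom is dominant, two rounds with $4p$ evaluations in total can outperform every non-adaptive method with $cp^2$ evaluations by an unbounded factor.

## 1 Introduction

The Shapley value (SV; Shapley, 1953) divides the payoff of a cooperative game among its $p$ players. In machine learning, the players are features, data sources or hyperparameters, and the value of one coalition may require a full training run. The number of evaluated coalitions is then the cost that matters. Standard estimators fix these coalitions before observing any value (Lundberg & Lee, 2017; Musco & Witter, 2025; Witter et al., 2025).

Rundel et al. (2026a) asked whether it is better to choose them *adaptively*. Their method, ShaplEIG, places a Gaussian process (GP) prior with a Hamming kernel on the game and maximizes the expected information gain (EIG) about the SVs. As they point out, observed values affect this choice only through the learned lengthscales. They report substantial empirical gains and expect benefits especially in asymmetric games.

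This leaves the size of the benefit open. For a known Gaussian prior, adaptivity is useless. For general mixtures of Gaussian priors, it can save exponentially many evaluations (Section 2.3). We determine where the Hamming kernel with unknown lengthscales lies between these extremes.

*This paper contributes the following:*

- We bound from below the error of every method with $n\ge p$ evaluations, for arbitrary lengthscales (Theorem 3.1).
- We give a non-adaptive method that does not know the lengthscales, and show that with $O(n^2\log^{10}n)$ evaluations it is at least as accurate as every adaptive method with $n$ evaluations (Theorems 3.2 and 3.3).
- We show that asymmetric games produce a quadratic gap at budgets of order $p,p^2,p^3,\dots$ (Theorem 3.4). The exponent is therefore optimal, already in the low-budget regime.

## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$ with $p\ge2$, and let $\nu:2^P\to\mathbb R$ be a value function. We write $S\cup i$ for $S\cup\{i\}$, $\triangle$ for symmetric difference, and $[\cdot]$ for indicators. If $S_t$ contains each player independently with probability $t$, the SVs are (Owen, 1972)

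$$\phi_i(\nu)=\int_0^1\mathbb E\big[\nu(S_t\cup i)-\nu(S_t\setminus i)\big]\,dt.\tag{1}$$

Let $H=\sum_{k<p}1/k$. The *Kernel SHAP distribution* draws a size $k\in\{1,\dots,p-1\}$ with probability $p/(2Hk(p-k))$ and then a uniform coalition $S$ of that size. Comparing the coefficients of each coalition value gives the known representation (Covert & Lee, 2021; Fumagalli et al., 2023)

$$\boldsymbol\phi(\nu)=\mathbf b(\nu)+\mathbb E_S[\nu(S)\mathbf a(S)],\qquad \mathbf b(\nu)=\frac{\nu(P)-\nu(\emptyset)}p\mathbf 1,\qquad \mathbf a(S)=2H\Big(\mathbf 1_S-\frac{|S|}p\mathbf 1\Big).\tag{2}$$

Here $\|\mathbf a(S)\|^2\le H^2p$, and each coalition size contributes exactly $2H$ to $\mathbb E\|\mathbf a(S)\|^2$.

### 2.2 GP Prior with Hamming Kernel

For lengthscales $\xi=(\ell_1,\dots,\ell_p)\in(0,\infty)^p$, put

$$\varepsilon_j=1-e^{-1/\ell_j^2},\qquad d=\sum_j\varepsilon_j\le p,\qquad k_\xi(S,S')=\prod_{j\in S\triangle S'}(1-\varepsilon_j).$$

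We assume $\nu\sim\mathcal{GP}(0,k_\xi)$ and noiseless evaluations. The *character* $\chi_U(S)=\prod_{j\in U}(2[j\in S]-1)$ has *order* $|U|$. Expanding the kernel gives

$$\nu=\sum_{U\subseteq P}\sqrt{\lambda(U)}\,g_U\,\chi_U.\tag{3}$$

The $g_U$ are independent standard normal variables, and $\lambda$ is the law of a random set that contains each $j$ independently with probability $\varepsilon_j/2$.

### 2.3 Bayesian Experimental Design

An *adaptive method* may choose each coalition using earlier values and internal randomness. A *non-adaptive method* chooses all coalitions, possibly at random, before seeing any value. Both may return an arbitrary estimate $\hat{\boldsymbol\phi}$. Define

$$\mathrm{MSE}_\xi=\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi(\nu)\|^2,\qquad R_\xi(n)=\min_{X\subseteq2^P,\ |X|\le n}\operatorname{tr}\operatorname{Cov}_\xi\big(\boldsymbol\phi\mid\nu(X)\big).$$

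Every adaptive method with at most $n$ evaluations satisfies

$$\mathrm{MSE}_\xi\ge R_\xi(n),\tag{4}$$

even if it knows $\xi$. This is classical (Traub et al., 1988). Given the internal randomness, each coalition is a function of earlier values. By induction, the posterior is the GP conditioned on the realized design, and its covariance has trace at least $R_\xi(n)$.

**Unknown hyperparameters.** For general Gaussian mixtures, adaptivity can have an exponential effect. Take a hidden uniform coalition $S^*$ of size $\lfloor p/2\rfloor\ge2$ and $\nu(S)=\sum_{j\in S\cap S^*}g_j+g_0[S=S^*]$. The singletons reveal $S^*$, so $p+1$ adaptive evaluations give zero error. A non-adaptive method must evaluate every candidate for $S^*$ to achieve this. Any polynomial bound must therefore use the structure of the kernel.

## 3 The Value of Adaptivity for SV Estimation

We first bound $R_\xi(n)$ from below (Section 3.1). We then bound the error of a non-adaptive method from above by the same spectral quantity (Section 3.2), combine the two (Section 3.3), and prove tightness (Section 3.4).

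Throughout, $n\ge p$. This always holds for ShaplEIG, whose initial design has size $p+1$. Let

$$L=1+\log n,\qquad r=1+\lfloor\log_2(2n+1)\rfloor,\qquad s=(2n+1)^2.$$

Let $T=T_\xi(n)$ be the minimum of $1-\lambda(\mathcal D)$ over families $\mathcal D$ of at most $s$ sets, each of size at most $2r$. Thus $T$ is the prior variance left after removing about $4n^2$ interactions. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim$ are positive and absolute.

### 3.1 A Lower Bound for All Designs

**Theorem 3.1.** *For all $n\ge p$ and all $\xi$,*

$$R_\xi(n)\gtrsim\frac1{nL^9}\min\Big\{T,\frac{L^3}d\Big\}.$$

The proof is in Appendix B.1. The Hamming kernel is the square of another Hamming kernel. In the feature space of this square root, $n$ evaluations act as a matrix of rank at most $n$, which bounds the risk by an eigenvalue tail. We relate this tail to the influences of the players on a family of at most $2n+1$ leading interactions. A splitting argument then shows that these influences control the prior variance outside all *pairwise unions* of the leading interactions. There are at most $s$ such unions, which is the origin of the square.

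### 3.2 Non-adaptive SV Estimation

Fix a list $X_0$ of $O(n^2L^8)$ coalitions such that

$$\|u\|^2\le2\|u\|_{X_0}^2\quad\text{for every combination }u\text{ of at most }2s\text{ characters of order at most }2r.\tag{5}$$

The two squared norms are the averages of $u^2$ over $2^P$ and over $X_0$. Such a list exists by (A1) in Appendix A. For a list $\mathcal S_l$ of $N$ coalitions, define a truncated Monte Carlo version of (2):

$$\mathrm{MC}_l^K(g)=\mathbf b(g)+\frac1N\sum_{S\in\mathcal S_l}\big[\min(|S|,p-|S|)\le K\big]\,g(S)\,\mathbf a(S).$$

For $K\ge p/2$ nothing is truncated.

> **Algorithm 1** (non-adaptive; parameters $N\ge n\ge p$)
>
> 1. Independently draw a uniform coalition $Z$ and two lists $\mathcal S_1,\mathcal S_2$ of $N$ i.i.d. coalitions from the Kernel SHAP distribution.
> 2. Evaluate $\nu$ in one batch on $\emptyset$, $P$, $\mathcal S_1$, $\mathcal S_2$ and all $S\triangle Z$ with $S\in X_0$.
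> 3. Among combinations $g$ of at most $s$ characters of order at most $2r$, let $\hat g$ minimize $\sum_{S\in X_0}(g(S)-\nu(S\triangle Z))^2$. Break ties by a fixed rule that uses only these values. Put $\hat\nu(S)=\hat g(S\triangle Z)$.
> 4. Put $\mathbf Y_l=\boldsymbol\phi(\hat\nu)+\mathrm{MC}^p_l(\nu-\hat\nu)$ for $l=1,2$.
> 5. Put $\mathbf Y^{(K)}=\mathrm{MC}_1^K(\nu)$ for $K=1,2,4,\dots$ with $K\le p$.
> 6. **Return** the orthogonal projection of $\mathbf Y_2$ onto the span of $\mathbf Y_1$ and all $\mathbf Y^{(K)}$.

**Theorem 3.2.** *Algorithm 1 uses $2N+O(n^2L^8)$ evaluations, and for all $\xi$,*

$$\mathrm{MSE}_\xi\lesssim\frac{n\log N}N\min\Big\{T,\frac{L^3}d\Big\}.$$

The proof is in Appendix B.2. The candidate $\mathbf Y_1$ is accurate when few interactions carry most of the variance. One of the $\mathbf Y^{(K)}$ is accurate when $d$ is large, because then only very small and very large coalitions matter. The final projection competes with the best candidate without knowing which one it is.

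### 3.3 The Square Law

**Theorem 3.3.** *For all $n\ge p\ge2$ there is a non-adaptive method with $O(n^2\log^{10}n)$ evaluations, depending only on $n$ and $p$, such that*

$$\mathrm{MSE}_\xi\le R_\xi(n)\qquad\text{for every }\xi\in(0,\infty)^p.$$

*Hence, for every $\xi$ and under every hyperprior on $\xi$, it is at least as accurate as every adaptive method with $n$ evaluations.*

*Proof.* Run Algorithm 1 with $N=\lceil C_0n^2L^{10}\rceil$, where $C_0\ge2$. Then

$$\frac{n\log N}N\lesssim\frac{\log C_0}{C_0}\cdot\frac1{nL^9}.$$

For a large absolute constant $C_0$, the upper bound of Theorem 3.2 is below the lower bound of Theorem 3.1. Now apply (4), and integrate over $\xi$ if it is random. ∎

An unknown output scale changes nothing: the algorithm does not use it, and it multiplies both bounds by the same factor.

### 3.4 Tightness for Asymmetric Games

Fix integers $m\ge1$ and $h\ge2m-1$. Partition $P$ into blocks $P_1,\dots,P_h$ of size $b=\lfloor p/(h+1)\rfloor$ and a remainder $P_0$. Independently choose a uniform *dominant player* $a_k\in P_k$ for $1\le k\le h$. Set $\varepsilon_j=1/2$ for dominant players and $\varepsilon_j=\varepsilon\le1/p$ for all others. Let $\mathrm{MSE}$ denote the average of $\mathrm{MSE}_\xi$ under this hyperprior.

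**Theorem 3.4.** *There are $c,C>0$, depending only on $m$ and $h$, such that the following holds for $p\ge C$.*

*(a) Every non-adaptive method with $N\le cp^{2m}$ evaluations has*

$$\mathrm{MSE}\ge c\,\frac{p\,(p\varepsilon)^{2m}}{N+p^{2m-1}},$$

*even if $\xi$ is revealed once the design is fixed.*

*(b) A method with two rounds and at most $Cp^m$ evaluations ($4p$ if $m=h=1$) has*

$$\mathrm{MSE}\le C\Big((p\varepsilon)^{2m+1}+(p\varepsilon)^{\max(2m+1-h,\,0)}\,\varepsilon^{3\cdot2^{h-4}}\Big).$$

The proof is in Appendix B.3. Three special cases show what the theorem gives.

- **Linear budgets.** Take $m=h=1$ and $\varepsilon=p^{-3}$. The MSE with $4p$ adaptive evaluations is $O(p^{-1/8})$ times that of any non-adaptive method with $cp^2$ evaluations.
- **Polynomial budgets.** Take $h=2m+2$ and $\varepsilon=p^{-2m-1}$. The MSE with $Cp^m$ adaptive evaluations is $O(1/p)$ times that of any non-adaptive method with $cp^{2m}$ evaluations.
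- **Equal budgets.** Take $m=h=1$ and give both methods $4p$ evaluations. The ratio of their errors is $O(p\varepsilon+\varepsilon^{3/8})$, which vanishes as soon as $p\varepsilon\to0$.

**Practical Implications.** Theorem 3.4 confirms the expectation of Rundel et al. (2026a) that asymmetric games reward adaptivity. A single dominant player already produces the largest possible exponent. The benefit comes from learning whom to stratify on, and one preliminary round suffices for this. Theorem 3.3 limits all further work within the model: no acquisition function, look-ahead scheme or hyperparameter learner can save more than a quadratic amount, up to logarithms.

## 4 Related Work

ShaplEIG (Rundel et al., 2026a) supplies the model and the question. ShapleyOG (Rundel et al., 2026b) reduces its computational overhead, and Zhou et al. (2027) select cyclic batches under an isotropic kernel. The accuracy gains reported for these methods are empirical. Li et al. (2026) analyze estimators with a fixed sampling law. Liu et al. (2026) allow a pilot stage and leave sequential designs to future work. Kanagawa & Hennig (2019) prove convergence rates for adaptive Bayesian quadrature. We know of no earlier bound on the adaptivity gap for the Hamming kernel.

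The closest lower bounds for SVs are those of Uribarri & Matakos (2026). By a dimension count in the tradition of Rao (1947), they determine the cost of *exact* SVs for games of bounded interaction order. Theorem 3.1 instead bounds the error, and it allows interactions of all orders with arbitrary lengthscales. The second round in Theorem 3.4 applies their Hermite interpolation rules within strata. Exact formulas using only small and large coalitions appear earlier in Hu & Wang (2023).

The idea of bounding quadrature errors by writing a kernel as a square and using rank is due to Vybíral (2020), Hinrichs et al. (2021) and Krieg & Vybíral (2023). Lemma 1 adapts it to the vector of SVs. The new steps are Lemmas 2–4, which handle the mixture over $t$ in (1) and arbitrary lengthscales without losses exponential in the interaction order.

Algorithm 1 is assembled from known components: Monte Carlo correction of a surrogate (Witter et al., 2025), sparse Fourier surrogates (e.g., Fumagalli et al., 2026), restricted isometries (Rudelson & Vershynin, 2008), random shifts (Cranley & Patterson, 1976), and aggregation by sample splitting (Nemirovski, 2000). The contribution is its guarantee against all adaptive methods.

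## 5 Conclusion

Under a Hamming kernel GP with unknown lengthscales, the worst-case price of giving up adaptivity is a squaring of the budget, up to logarithmic factors.

The results concern noiseless evaluations, budgets $n\ge p$, and error averaged over the GP. They count evaluations only: the sparse regression in Algorithm 1 is not claimed to be fast, and we have not optimized constants or logarithms. Whether greedy EIG maximization itself attains the saving of Theorem 3.4 remains open.

## References

- Covert, I., Lee, S.-I. (2021). Improving KernelSHAP. *AISTATS*.
- Cranley, R., Patterson, T. (1976). Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*
- Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*
- Foucart, S., Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- Fumagalli, F., et al. (2023). SHAP-IQ: Unified approximation of any-order Shapley interactions. *NeurIPS*.
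- Fumagalli, F., et al. (2026). An odd estimator for Shapley values. arXiv:2602.01399.
- Hinrichs, A., Krieg, D., Novak, E., Vybíral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*.
- Hu, L., Wang, K. (2023). Computing SHAP efficiently using model structure information. arXiv:2309.02417.
- Kanagawa, M., Hennig, P. (2019). Convergence guarantees for adaptive Bayesian quadrature methods. arXiv:1905.10271.
- Krieg, D., Vybíral, J. (2023). New lower bounds for the integration of periodic functions. *J. Fourier Anal. Appl.*
- Li, W., Yu, Y., Low, B. K. H. (2026). Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
- Liu, Z., Lee, K., Zhang, Y., Tang, W. (2026). First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
- Lundberg, S., Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.
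- Musco, C., Witter, R. T. (2025). Provably accurate Shapley value estimation via leverage score sampling. *ICLR*.
- Nemirovski, A. (2000). Topics in non-parametric statistics. *Saint-Flour Lecture Notes*.
- Owen, G. (1972). Multilinear extensions of games. *Management Science*.
- Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. R. Stat. Soc.*
- Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*
- Rundel, D., et al. (2026a). ShaplEIG: Bayesian experimental design for Shapley value estimation. arXiv:2606.02247.
- Rundel, D., et al. (2026b). ShapleyOG: Fast adaptive Shapley value estimation with odd Gaussian processes. arXiv:2611.07173.
- Shapley, L. S. (1953). A value for n-person games. *Contributions to the Theory of Games II*.
- Traub, J., Wasilkowski, G., Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.
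- Uribarri, G., Matakos, A. (2026). The price of exact Shapley values. arXiv:2612.00325.
- Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.*
- Witter, R. T., Liu, Y., Musco, C. (2025). Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*.
- Zhou, Z., Mee, R., Zhou, Y., Zheng, W. (2027). Structured experimental design for Bayesian Shapley value estimation. arXiv:2612.49776.

## A Background

**(A1) Restricted isometries** (Foucart & Rauhut, 2013, Theorem 12.31). Take $D\ge2$ functions that are orthonormal under a probability measure and bounded by one. With positive probability, $\lceil Ck\log^4D\rceil$ independent sample points preserve the squared norm of every combination of at most $k$ of them within a factor $1\pm1/2$. Applied to the at most $(p+1)^{2r}$ characters of order at most $2r$, this gives (5).

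**(A2) Nikolskii's inequality.** A polynomial $q$ of degree at most $k$ on an interval of length one satisfies $\|q\|_\infty\le(k+1)^2\int|q|$. Indeed, its Legendre expansion gives $\|q\|_\infty^2\le(k+1)^2\int q^2$.

**(A3) Efron–Stein inequality** (Efron & Stein, 1981). A function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_iF$, where $\operatorname{Var}_i$ is the variance in variable $i$ alone.

**(A4) Fixed sizes.** The uniform law on coalitions of size $k$ is at most $p+1$ times the law of $S_{k/p}$, because $k$ is a mode of $|S_{k/p}|$. Hoeffding's inequality therefore gives, for a unit vector $\mathbf v$ and $S$ from the Kernel SHAP distribution,

$$\Pr\big(|\mathbf v^\top\mathbf a(S)|>2Hu\big)\le2(p+1)e^{-2u^2}.$$

## B Methodology

### B.1 Lower Bound for All Designs

We prove Theorem 3.1. If $n\ge2^p$ then $T=0$, so assume $n<2^p$. Relabel the players so that $\varepsilon_1\ge\dots\ge\varepsilon_p$.

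Choose unit vectors $\psi_{j,0},\psi_{j,1}\in\mathbb R^2$ with inner product $\sqrt{1-\varepsilon_j}$. Define

$$\mathbf C_j(u)=(1-u)\psi_{j,0}\psi_{j,0}^\top+u\,\psi_{j,1}\psi_{j,1}^\top,\qquad\mathbf D_j=\mathbf C_j(1)-\mathbf C_j(0),$$

$$\bar{\mathbf C}_i=\int_0^1\bigotimes_{j\ne i}\mathbf C_j(u)\,du,\qquad\boldsymbol\Gamma=\sum_i\varepsilon_i\,\mathbf I_i\otimes\bar{\mathbf C}_i^{\,2}.$$

Here $\mathbf I_i$ is the identity on the $i$-th tensor factor. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Gamma$.

**Lemma 1 – From designs to eigenvalues.** $R_\xi(n)\ge\sum_{k>n}\gamma_k$.

*Proof.* Put $\psi_S=\bigotimes_j\psi_{j,[j\in S]}$, so that $k_\xi(S,S')=(\psi_S^\top\psi_{S'})^2$. To a functional $F(\nu)=\sum_Sc_S\nu(S)$ assign the matrix $\mathbf M(F)=\sum_Sc_S\psi_S\psi_S^\top$. Then $\operatorname{Var}F(\nu)=\|\mathbf M(F)\|_{\mathrm F}^2$.

By (1), $\mathbf M(\phi_i)=\mathbf D_i\otimes\bar{\mathbf C}_i$. The matrix $\mathbf D_i$ has trace $0$ and determinant $-\varepsilon_i$, so $\mathbf D_i^2=\varepsilon_i\mathbf I$. Hence $\sum_i\mathbf M(\phi_i)^2=\boldsymbol\Gamma$.

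For a design $X$ with $|X|\le n$, let $\mathbf Q$ project onto the orthogonal complement of $\{\psi_S:S\in X\}$. The posterior mean $W_i$ of $\phi_i$ is a linear functional supported on $X$, so $\mathbf M(W_i)\mathbf Q=0$. Therefore

$$\sum_i\operatorname{Var}(\phi_i-W_i)\ge\sum_i\|\mathbf M(\phi_i)\mathbf Q\|_{\mathrm F}^2=\operatorname{tr}(\mathbf Q\boldsymbol\Gamma)\ge\sum_{k>n}\gamma_k,$$

where the last step uses $\operatorname{rank}(\mathbf I-\mathbf Q)\le n$. ∎

**Choosing a density.** For $t\in(0,1/2]$, the matrix $\mathbf C_j(t)$ has trace $1$ and determinant $t(1-t)\varepsilon_j$. Its eigenvalues $1-\eta_j>\eta_j>0$ thus satisfy

$$\eta_j(1-\eta_j)=t(1-t)\varepsilon_j.\tag{6}$$

Let $e_{j,0},e_{j,1}$ be corresponding orthonormal eigenvectors, and let $e_U=\bigotimes_je_{j,[j\in U]}$. We use the same notation when factor $i$ is omitted. Let $\eta$ be the law of a random set that contains each $j$ independently with probability $\eta_j$, and let $\eta_{-i}$ be its marginal on $P\setminus i$. The odds $\rho_j=\eta_j/(1-\eta_j)<1$ are non-increasing in $j$.

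Let $\mu(t)$ be the total mass of the $n+1$ most likely sets under $\eta$. It is continuous and tends to $1$ as $t\to0$. We fix $t$ as follows.

- *Case I.* If $\mu(1/2)\ge1/4$, take $t=1/2$.
- *Case II.* Otherwise, take $t$ with $\mu(t)=1/4$.

The empty set is the most likely set, so in both cases

$$\eta(\emptyset)\ge\frac1{4(n+1)}.\tag{7}$$

**Choosing the leading interactions.** For $U\ne\emptyset$, define

$$w(U)=\max_{i\in U}\varepsilon_i\,\eta_{-i}(U\setminus i)^2=\frac{\eta(\emptyset)^2}{t(1-t)}\max_{i\in U}\ \rho_i\prod_{j\in U\setminus i}\rho_j^2.$$

The equality follows from (6), and the maximum is attained at $i=\max U$.

A *move* deletes an element of a set or replaces it by an absent player of smaller index. Moves do not decrease $\eta$, and moves between nonempty sets do not decrease $w$.

Let $\mathcal H$ consist of the $n+1$ sets with largest $\eta$ together with the $n$ nonempty sets with largest $w$. Break ties in favor of a smaller sum of elements. Every move lowers this sum, so $\mathcal H$ is closed under moves. Since $|\mathcal H|\le2n+1$ and $\mathcal H$ contains all subsets of its members, these members have size at most $r-1$.

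Put $\mathcal U=\{A\cup i:A\in\mathcal H,\ i\in P\}$. This family has at most $3n^2$ members, each of size at most $r$, and it contains $\mathcal H\setminus\{\emptyset\}$. Finally, define the tail mass, the influences and their weighted sum of squares:

$$\tau=1-\eta(\mathcal H),\qquad I_i=\eta_{-i}\{A:A\in\mathcal H,\ A\cup i\notin\mathcal H\},\qquad J=\sum_i\varepsilon_iI_i^2.$$

**Lemma 2 – Localizing the integral.** *There is $\kappa\gtrsim t/L^2$ such that every vector $\mathbf y=\sum_{U\in\mathcal U,\,U\ni i}y_U\,e_{U\setminus i}$ satisfies*

$$\mathbf y^\top\bar{\mathbf C}_i\mathbf y\ge\kappa\sum_U\eta_{-i}(U\setminus i)\,y_U^2.$$

*Proof.* The polynomial $g(u)=\mathbf y^\top\bigotimes_{j\ne i}\mathbf C_j(u)\,\mathbf y$ is nonnegative on $[0,1]$. The claim is $\int_0^1g\ge\kappa g(t)$.

Let $\mathbf N_j=t\,\mathbf C_j(t)^{-1/2}\mathbf D_j\mathbf C_j(t)^{-1/2}$, written in the basis $e_{j,0},e_{j,1}$. The matrices $\mathbf C_j(t)\pm t\mathbf D_j$ equal $\mathbf C_j(2t)$ and $\mathbf C_j(0)$. Both are positive semidefinite, so $\|\mathbf N_j\|\le1$. Also $\operatorname{tr}(\mathbf C_j(t)\mathbf N_j)=0$, which gives $|(\mathbf N_j)_{00}|\le\rho_j$.

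With $\tilde{\mathbf y}=\sum_U\sqrt{\eta_{-i}(U\setminus i)}\,y_Ue_{U\setminus i}$, we have

$$g(t+t\zeta)=\tilde{\mathbf y}^\top\bigotimes_{j\ne i}(\mathbf I+\zeta\mathbf N_j)\,\tilde{\mathbf y},\qquad\|\tilde{\mathbf y}\|^2=g(t).$$

Let $\zeta$ be complex with $|\zeta|\le1$. An entry of this tensor product indexed by two sets of size at most $r$ has modulus at most $2^{2r}\prod_j(1+\rho_j)=4^r/\eta(\emptyset)$. By (7),

$$|g(t+t\zeta)|\le\Lambda g(t),\qquad\Lambda=3n^2\,4^r/\eta(\emptyset)\lesssim n^5.$$

By Cauchy's estimates, the Taylor polynomial of degree $k$ in $\zeta$ approximates $g(t+t\zeta)$ within $2^{-k}\Lambda g(t)$ on $[-1/2,1/2]$. Applying (A2) to this polynomial gives

$$g(t)\le(k+1)^2\Big(\int_{-1/2}^{1/2}g(t+t\zeta)\,d\zeta+2^{-k}\Lambda g(t)\Big).$$

Choose $k\lesssim L$ with $(k+1)^22^{-k}\Lambda\le1/2$. Since $[t/2,3t/2]\subseteq[0,1]$, we obtain $\int_0^1g\ge t\,g(t)/(2(k+1)^2)$. ∎

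**Lemma 3 – From eigenvalues to influences.** $R_\xi(n)\gtrsim t^2J/(nL^6)$.

*Proof.* List $\mathcal U$ as $U_1,U_2,\dots$ in non-increasing order of $w$, with $U_1,\dots,U_n\in\mathcal H$. Let $\mathbf q=\sum_Uq_Ue_U$ be a unit vector supported on $U_1,\dots,U_k$. Put

$$\partial_i\mathbf q=\sum_{U\ni i}q_Ue_{U\setminus i},\qquad\alpha_i=\sum_{U:\,\max U=i}q_U^2,\qquad\beta_i=\|\partial_i\mathbf q\|^2.$$

Then $\sum_i\alpha_i=1$ and $\sum_i\beta_i\le r$. Apply Lemma 2 and keep only the terms with $\max U=i$:

$$\sqrt{\beta_i}\,\|\bar{\mathbf C}_i\partial_i\mathbf q\|\ge(\partial_i\mathbf q)^\top\bar{\mathbf C}_i\,\partial_i\mathbf q\ge\kappa\sqrt{w(U_k)/\varepsilon_i}\;\alpha_i.$$

By Cauchy–Schwarz,

$$\mathbf q^\top\boldsymbol\Gamma\mathbf q\ge\sum_i\varepsilon_i\|\bar{\mathbf C}_i\partial_i\mathbf q\|^2\ge\kappa^2w(U_k)\sum_{i:\beta_i>0}\frac{\alpha_i^2}{\beta_i}\ge\frac{\kappa^2w(U_k)}r.$$

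The Courant–Fischer theorem gives $\gamma_k\ge\kappa^2w(U_k)/r$. By Lemma 1,

$$R_\xi(n)\ge\frac{\kappa^2}r\sum_{U\in\mathcal U\setminus\mathcal H}w(U).$$

Each $I_i$ is a sum of at most $|\mathcal H|$ terms, and each $U$ can be written as $A\cup i$ with $i\notin A$ in at most $r$ ways. Hence

$$J\le|\mathcal H|\sum_i\sum_{A\in\mathcal H,\ A\cup i\notin\mathcal H}\varepsilon_i\,\eta_{-i}(A)^2\le(2n+1)\,r\sum_{U\in\mathcal U\setminus\mathcal H}w(U).$$

Combine the last two displays and use $r\lesssim L$. ∎

**Lemma 4 – Splitting an interaction in two.** *If $t=1/2$, then $T\le2r(d\tau^2+J)$.*

*Proof.* Let $\mathcal D$ be the family of unions of two members of $\mathcal H$. It has at most $s$ members, each of size at most $2r-2$, so $T\le1-\lambda(\mathcal D)$. Draw $A,B$ independently from $\eta$. By (6), $2\eta_j(1-\eta_j)=\varepsilon_j/2$, so $A\triangle B$ has law $\lambda$.

Let $V_i=(A\triangle B)\cap\{1,\dots,i-1\}$, and let $\mathcal E_i$ be the event that $V_i\in\mathcal D$ and $V_i\cup i\notin\mathcal D$. If $A\triangle B\notin\mathcal D$, its first initial segment outside $\mathcal D$ ends at some $i\in A\triangle B$ for which $\mathcal E_i$ holds. The event $\mathcal E_i$ is independent of coordinate $i$, so

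$$T\le\sum_i\frac{\varepsilon_i}2\Pr(\mathcal E_i).\tag{8}$$

Fix a value $V$ of $V_i$ for which $\mathcal E_i$ holds. Call $F\subseteq V$ *left* if $F\cup i\in\mathcal H$, *right* if $(V\setminus F)\cup i\in\mathcal H$, and *balanced* if it is neither.

A left set $F'$ and a right set $F''$ cannot satisfy $|F'\triangle F''|\le1$. If they did, $V\setminus F'$ would arise from $(V\setminus F'')\cup i$ by moves, because all elements of $V$ are smaller than $i$. Then $V\setminus F'\in\mathcal H$, and so $V\cup i=(F'\cup i)\cup(V\setminus F')\in\mathcal D$, a contradiction.

Now walk from any $F$ to $V\setminus F$ by toggling the elements of $V$ in increasing order. Complementation exchanges left and right. A path without a balanced set would therefore contain both types, and so it would contain a left and a right set at distance at most one. Hence every such path contains a balanced set. If $F$ is uniform, so is each of the $|V|+1\le2r$ sets on the path. At least a fraction $1/(2r)$ of the subsets of $V$ is therefore balanced.

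Given $V_i=V$, the set $A\cap V$ is uniform and $B\cap V=V\setminus A$. If $A\cap V$ is balanced, then neither $A\cup i$ nor $B\cup i$ lies in $\mathcal H$. Since $A$ and $B$ are independent,

$$\frac{\Pr(\mathcal E_i)}{2r}\le\Pr(A\cup i\notin\mathcal H)^2=\big(\Pr(A\setminus i\notin\mathcal H)+I_i\big)^2\le2\tau^2+2I_i^2.$$

Insert this into (8). ∎

**Combining the results.** Apply (A3) to the indicator of $\mathcal H$, then use (6) and Cauchy–Schwarz:

$$\tau(1-\tau)\le\sum_i\eta_i(1-\eta_i)I_i=t(1-t)\sum_i\varepsilon_iI_i\le t(1-t)\sqrt{dJ}.\tag{9}$$

In Case I, $1-\tau\ge1/4$ and $t=1/2$, so (9) gives $\tau^2\le dJ$. By (6) and (7),

$$d\le4\sum_j\eta_j\le4\log(1/\eta(\emptyset))\lesssim L.$$

Lemma 4 yields $T\le2r(d^2+1)J\lesssim L^3J$, and Lemma 3 gives $R_\xi(n)\gtrsim T/(nL^9)$.

In Case II, $\mu(t)\le\eta(\mathcal H)\le2\mu(t)$, so $\tau\in[1/2,3/4]$. Then (9) gives $t^2J\gtrsim1/d$, and Lemma 3 gives $R_\xi(n)\gtrsim1/(dnL^6)$.

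This proves Theorem 3.1. ∎

### B.2 Non-adaptive SV Estimation

We prove Theorem 3.2. Write $f=\nu-\hat\nu$ for the residual.

**Lemma 5 – The residual is small at every coalition.** *For each fixed $S$, we have $\mathbb Ef(S)^2\le18T$ and $\mathbb Ef(S)^4\lesssim n^4T^2$.*

*Proof.* The kernel depends only on $S\triangle S'$. Hence $\nu_Z=\nu(\cdot\,\triangle Z)$ has the law of $\nu$ and is independent of $Z$. Let $\mathcal D$ attain the minimum defining $T$. Using (3), write $\nu_Z=g_{\mathcal D}+g'$, where $g_{\mathcal D}$ collects the terms indexed by $\mathcal D$. Each value of $g'$ is centered Gaussian with variance $T$.

The function $g_{\mathcal D}$ is feasible in Step 3, so $\|\hat g-g_{\mathcal D}\|_{X_0}\le2\|g'\|_{X_0}$. By (5), and because $\hat g-g_{\mathcal D}$ has at most $2s$ terms,

$$\|\hat g-g_{\mathcal D}\|^2\le8\|g'\|_{X_0}^2,\qquad\|\hat g-g_{\mathcal D}\|_\infty^2\le16s\|g'\|_{X_0}^2.$$

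The fit $\hat g$ is a function of $\nu_Z$ alone. Thus $f(S)=(\nu_Z-\hat g)(S\triangle Z)$ is the value of $\nu_Z-\hat g$ at an independent uniform coalition. Both claims now follow from $\mathbb E\|g'\|_{X_0}^2=T$ and $\mathbb E\|g'\|_{X_0}^4\le3T^2$. ∎

**Lemma 6 – One candidate is accurate.** *We have $\mathbb E\|\mathbf Y_1-\boldsymbol\phi\|^2\le36HpT/N$. Moreover, for some $K$ in Step 5 that depends only on $\xi$, $p$ and $N$,*

$$\mathbb E\|\mathbf Y^{(K)}-\boldsymbol\phi\|^2\lesssim\frac{Lp\log N}{dN}+\frac{L^2}N.$$

*Proof.* Given $\nu$ and $Z$, the vector $\mathbf Y_1$ is unbiased by (2). Its MSE is therefore at most $\mathbb E[f(S)^2\|\mathbf a(S)\|^2]/N\le18T\cdot2Hp/N$.

Let $K^*=p\log(Np^3)/d>1$, and let $K$ be the least power of two that is at least $\min(K^*,p/2)$. Then $K\le\min(p,2K^*)$. At most $2K$ sizes are retained and $\mathbb E\nu(S)^2=1$, so the variance of $\mathbf Y^{(K)}$ contributes at most $4HK/N$.

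If $K\ge p/2$, there is no bias. Otherwise $K\ge K^*$. Given $\nu$, the bias is, up to sign, the part of the expectation in (2) with $K<|S|<p-K$. Its expected squared norm is at most

$$H^2p\max_{K<k,k'<p-K}\mathbb E\,k_\xi(S,S'),$$

where $S,S'$ are independent and uniform of sizes $k,k'$. Put $u=k/p$ and $u'=k'/p$. By (A4),

$$\mathbb E\,k_\xi(S,S')\le(p+1)^2\prod_j\Big(1-\varepsilon_j\big(u(1-u')+u'(1-u)\big)\Big)\le(p+1)^2e^{-dK/p}.$$

Since $e^{-dK/p}\le1/(Np^3)$, the bias contributes at most $4H^2/N$. ∎

**Lemma 7 – The projection costs little.** *Let $\boldsymbol\Pi$ be the projection in Step 6. Then $\mathbb E\|\boldsymbol\Pi(\mathbf Y_2-\boldsymbol\phi)\|^2\lesssim L^4T/N$.*

*Proof.* Given $(\nu,Z,\mathcal S_1)$, the projection is fixed and $\mathbf Y_2$ is unbiased. The left side is thus at most $\mathbb E[f(S)^2\|\boldsymbol\Pi\mathbf a(S)\|^2]/N$ for an independent Kernel SHAP coalition $S$.

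The range of $\boldsymbol\Pi$ has dimension $O(L)$. Apply (A4) with $u^2=CL$ to an orthonormal basis of this range. Since $H\le L$, we get $\|\boldsymbol\Pi\mathbf a(S)\|^2\lesssim L^4$ outside an event of probability at most $n^{-6}$. Cauchy–Schwarz on that event and Lemma 5 give

$$\mathbb E\big[f(S)^2\|\boldsymbol\Pi\mathbf a(S)\|^2\big]\lesssim L^4T+H^2p\cdot n^2T\cdot n^{-3}\lesssim L^4T.\qquad∎$$

**Combining the results.** By orthogonality,

$$\|\boldsymbol\Pi\mathbf Y_2-\boldsymbol\phi\|^2=\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\phi\|^2+\|\boldsymbol\Pi(\mathbf Y_2-\boldsymbol\phi)\|^2.$$

The first term is at most the squared error of any candidate in the span. Lemmas 6 and 7 give

$$\mathrm{MSE}_\xi\lesssim\frac1N\min\Big\{LpT,\ \frac{Lp\log N}d+L^2\Big\}+\frac{L^4T}N.$$

Theorem 3.2 follows from $T\le1$, $d\le p\le n$, $L\lesssim\log N$ and $L^3\lesssim n$. ∎

### B.3 Tightness for Asymmetric Games

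We prove Theorem 3.4. Constants may now depend on $m$ and $h$. Let $G=\{a_1,\dots,a_h\}$. Since $\varepsilon\le1/p$,

$$\lambda(U)\ge\tfrac12\,4^{-h}(\varepsilon/2)^{|U\setminus G|},\qquad\lambda\{U:|U\setminus G|=k\}\le\frac{(p\varepsilon)^k}{k!}.\tag{10}$$

**Part (a).** Condition on the design $X$ and on all $a_k$ with $k\ge2m$. The remaining dominant players form a uniform member $A$ of the family $\mathcal T$ of sets with one player from each of $P_1,\dots,P_{2m-1}$. Note that $|\mathcal T|=b^{2m-1}$.

Let $\lambda_A$ be the law in (3) for a given $A$. Let $W_{A,i}$ be the corresponding posterior mean of $\phi_i$, a linear functional supported on $X$. Even if $A$ is revealed, the conditional MSE is at least

$$\varrho=\frac1{|\mathcal T|}\sum_{A\in\mathcal T}\sum_i\sum_U\lambda_A(U)\big(\phi_i(\chi_U)-W_{A,i}(\chi_U)\big)^2.$$

Choose $P'\subseteq P_0$ with $|P'|=b$. Define matrices of order $Q=b^{2m}$, indexed by $\mathcal T\times P'$:

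$$\mathbf M_{(A,i),(B,j)}=W_{A,i}(\chi_A\chi_{B\cup j}),\qquad\boldsymbol\Phi_{(A,i),(B,j)}=\phi_i(\chi_A\chi_{B\cup j}),\qquad\mathbf E=\boldsymbol\Phi-\mathbf M.$$

The design $X$ is the same for all $A$, and each of its coalitions contributes a matrix of rank at most one to $\mathbf M$. Hence $\operatorname{rank}\mathbf M\le N$.

Within row $(A,i)$, the sets $(A\triangle B)\cup j$ are distinct and have at most $2m$ non-dominant members. On the diagonal, the set is $\{i\}$. By (10),

$$\varrho\gtrsim\frac{\varepsilon^{2m}\|\mathbf E\|_{\mathrm F}^2}{b^{2m-1}}\qquad\text{and}\qquad\varrho\gtrsim\frac{\varepsilon\,(\operatorname{tr}\mathbf E)^2}{Q\,b^{2m-1}}.\tag{11}$$

Put $z=2t-1$. By (1), the entries of $\boldsymbol\Phi$ are $2[i=j]\int_0^1z^{|A\triangle B|}\,dt$, that is,

$$\boldsymbol\Phi=2\int_0^1\big((1-z^2)\mathbf I_b+z^2\mathbf 1\mathbf 1^\top\big)^{\otimes(2m-1)}dt\ \otimes\ \mathbf I_b.$$

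On $(\mathbf 1^\perp)^{\otimes(2m-1)}\otimes\mathbb R^b$, this matrix acts as the scalar $\theta=2\int_0^1(1-z^2)^{2m-1}dt>0$. That subspace has codimension at most $2mb^{2m-1}$. Consequently,

$$\theta\mathbf I-\mathbf E=\mathbf M-(\boldsymbol\Phi-\theta\mathbf I)$$

has rank at most $N'=N+2mb^{2m-1}$. For small $c$ and large $p$, we have $N'\le Q/16$.

Suppose first that $|\operatorname{tr}\mathbf E|\le\theta Q/2$. The trace of a square matrix is at most the square root of its rank times its Frobenius norm, so

$$\frac{\theta Q}2\le\sqrt{N'}\big(\theta\sqrt Q+\|\mathbf E\|_{\mathrm F}\big)\le\frac{\theta Q}4+\sqrt{N'}\,\|\mathbf E\|_{\mathrm F}.$$

The first bound in (11) then gives $\varrho\gtrsim b(b\varepsilon)^{2m}/N'$.

If instead $|\operatorname{tr}\mathbf E|>\theta Q/2$, the second bound gives $\varrho\gtrsim b\varepsilon\ge b(b\varepsilon)^{2m}/N'$, because $N'\ge b$ and $b\varepsilon\le1$. Since $b$ is of order $p$, part (a) follows.

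**Part (b), first round.** For $1\le k\le h$, let $\mathcal B_k$ be the family of the $2^{h-1}$ unions of blocks among $P_1,\dots,P_h$ other than $P_k$. For each $j\in P_k$, compute

$$\sigma_j=\max_{S\in\mathcal B_k}|\nu(S\cup j)-\nu(S)|.$$

Let $\hat G$ contain the player with the largest score in each of these $h$ blocks. This takes $O(p)$ evaluations.

For $j=a_k$, the $2^h$ coalitions involved meet $G$ in all $2^h$ possible ways. By (10), the terms of (3) with $U\subseteq G$ alone give their values a covariance matrix of at least $c\mathbf I$. The $2^{h-1}$ differences therefore have a bounded joint density, and $\Pr(\sigma_{a_k}\le y)\lesssim y^{2^{h-1}}$.

For a non-dominant $j$, each difference has variance $2\varepsilon$, so $\Pr(\sigma_j\ge y)\le2^he^{-y^2/(4\varepsilon)}$. Take $y^2=4(2^h+1)\varepsilon\log(1/\varepsilon)$. A union bound with $p\le1/\varepsilon$ gives

$$\Pr(\hat G\ne G)\lesssim\big(\varepsilon\log(1/\varepsilon)\big)^{2^{h-2}}.\tag{12}$$

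**Part (b), second round.** For any set $G'$ of $h$ players, we define a linear rule $\Psi_{G'}$. It evaluates all coalitions that contain at most $m$, or omit at most $m$, of the players outside $G'$. There are $O(p^m)$ of these. For $m=h=1$ there are $4p$, and they include all coalitions of the first round.

Let $S_t'=S_t\setminus G'$. For $x\subseteq G'\setminus i$, put

$$F_{x,i}(t)=\mathbb E\big[\nu(x\cup S_t'\cup i)-\nu((x\cup S_t')\setminus i)\big],$$

where the expectation is over $S_t'$. By (1),

$$\phi_i(\nu)=\sum_{x\subseteq G'\setminus i}\int_0^1t^{|x|}(1-t)^{|G'\setminus i|-|x|}F_{x,i}(t)\,dt.$$

The rule replaces $F_{x,i}$ by its Hermite interpolant at $t=0$ and $t=1$. It matches derivatives up to order $m-1$ if $i\notin G'$, and up to order $m$ if $i\in G'$. A derivative of order $k$ at an endpoint involves only coalitions with at most $k$ players of $P\setminus(G'\cup i)$ present, or at most $k$ absent. The evaluated coalitions therefore suffice. The method returns $\Psi_{\hat G}(\nu)$.

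For $\nu=\chi_U$, we have $F_{x,i}(t)=\pm2[i\in U](2t-1)^{|U\setminus(G'\cup i)|}$. The interpolation is exact if $|U\setminus G'|\le2m$. In all cases, the matched derivatives are $O(|U|^m)$, and only coordinates $i\in U$ are nonzero. Hence

$$\|\Psi_{G'}(\chi_U)-\boldsymbol\phi(\chi_U)\|^2\lesssim|U|^{2m+1}\,\big[|U\setminus G'|>2m\big].$$

**Combining the results.** Fix $G$ and write $\mathbf e_{G'}=\Psi_{G'}(\nu)-\boldsymbol\phi(\nu)$. Use (3), (10) and $|U|\le h+|U\setminus G|$. With $k_0=\max(2m+1-h,0)$, these give

$$\mathbb E\|\mathbf e_G\|^2\lesssim(p\varepsilon)^{2m+1},\qquad\mathbb E\|\mathbf e_{G'}\|^2\lesssim(p\varepsilon)^{k_0}\quad\text{for every }G'.$$

Each $\mathbf e_{G'}$ is centered Gaussian, so $(\mathbb E\|\mathbf e_{G'}\|^{2q})^{1/q}\le C_q\mathbb E\|\mathbf e_{G'}\|^2$ for $q>1$. There are at most $p^h\le\varepsilon^{-h}$ sets $G'$. By Hölder's inequality,

$$\mathbb E\Big[\max_{G'}\|\mathbf e_{G'}\|^2\,[\hat G\ne G]\Big]\lesssim C_q\,\varepsilon^{-h/q}(p\varepsilon)^{k_0}\Pr(\hat G\ne G)^{1-1/q}.$$

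By (12), for $q$ large in terms of $h$, the right side is $O\big((p\varepsilon)^{k_0}\varepsilon^{3\cdot2^{h-4}}\big)$. Adding $\mathbb E\|\mathbf e_G\|^2$ proves part (b). ∎
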